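\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sep}{\textup{separated}}
\newcommand{\tog}{\textup{together}}

\begin{document}

\title{UMAP Is Spectral Clustering up to a Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
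\maketitle

\begin{abstract}
UMAP draws a data set in the plane by minimizing a nonconvex loss on its fuzzy nearest-neighbor graph. With a Gaussian kernel this loss is a spectral objective. For the heavy-tailed kernels $(1+ar^{2b})^{-1}$ used in practice, the link has rested on a Taylor expansion that requires all edges to be short. We prove \textbf{a Cheeger inequality for UMAP}. For every data set and every $0<b\le2$, the optimal planar loss lies between $cs$ and $C\sqrt{s}\log(e+1/s)$, where $s$ is the value of a convex spectral problem on the graph. For the Cauchy kernel the logarithm disappears. The upper bound is achieved in polynomial time, and recursive spectral bisection achieves it up to logarithms. We then show that the square root is attained on nearest-neighbor graphs, and that under the Small-Set Expansion Hypothesis no efficient algorithm avoids it. For $b\le1$, which includes UMAP's default, the upper and lower bounds agree up to constant factors. In the worst case, therefore, UMAP's optimum is quadratically far from the spectral problem, and under this hypothesis spectral methods are nevertheless optimal for approximating it.
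\end{abstract}

\section{Introduction}\label{sec:intro}

UMAP \citep{mcinnes} is a standard tool for drawing high-dimensional data in the plane. It builds a weighted $k$-nearest neighbor ($k$-NN) graph, places the points according to Laplacian eigenvectors, and then runs stochastic gradient descent on a nonconvex loss. A basic question is how much this last phase adds to spectral methods.

\citet{yang} proposed that UMAP is spectral clustering on its graph, by analogy with results on contrastive learning \citep{haochen,tan}. For a Gaussian kernel, UMAP's attraction is a Laplacian quadratic form. For the Cauchy kernel this holds to first order if every edge is drawn short. The default kernel is neither of these, however, and the purpose of a heavy tail is to allow long edges. Nor does a resemblance between two objectives tell us whether solving one helps to solve the other. To our knowledge, no efficient algorithm, spectral or otherwise, was known to approximate UMAP's optimal loss on general data.

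We answer both questions, with no assumption of clusters, an eigengap or a manifold.

\begin{quote}
\textbf{Main Result.} On every data set, spectral methods find a planar layout whose UMAP loss is at most the square root of the optimum, up to a logarithmic factor. Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm has a better exponent. For the default kernel we also determine the optimal logarithmic factor.
\end{quote}

The guarantee comes from the two-sided inequality
\[
c\,\Spec(V)\;\le\;\Opt_b(V)\;\le\;C\sqrt{\Spec(V)}\,\log\Bigl(e+\frac1{\Spec(V)}\Bigr).
\]
Here $\Opt_b(V)$ is the optimal planar loss on the graph $V$, and $\Spec(V)$ is the value of a convex problem whose solutions are generalized Laplacian eigenvectors. The constants do not depend on the data, the sample size or $k$.

\paragraph{Implications.} The result (1) replaces the first-order argument of \citep{yang} by an exact identity for the default kernel, (2) gives a computable lower bound on UMAP's loss and an initialization with a global guarantee, (3) shows that the choice of kernel can change the optimal loss quadratically, and (4) shows, under the same hypothesis, that UMAP's loss has no constant-factor approximation algorithm.

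\section{Background}\label{sec:background}

\subsection{UMAP: The Graph and the Loss}

\paragraph{The graph.} Given $n$ points and $k\ge3$, UMAP gives each of the $k$ nearest neighbors $x_j$ of $x_i$ the weight $v_{j|i}=\exp(-\max(0,d(x_i,x_j)-\rho_i)/\sigma_i)$. Here $\rho_i$ is the distance to the nearest neighbor, and $\sigma_i$ is calibrated so that $\sum_jv_{j|i}=\log_2k$. The \emph{fuzzy $k$-NN graph} $V$ has weights $v_{ij}=v_{j|i}+v_{i|j}-v_{j|i}v_{i|j}$. Put
\[
\vol=\sum_{i,j}v_{ij},\qquad P_{ij}=\frac{v_{ij}}{\vol},\qquad \pi_i=\sum_jP_{ij},\qquad Q_{ij}=\frac{\pi_i}{n}\,\mathbf 1_{i\ne j}.
\]
Thus $P$ is the law of a positive pair, and $Q$ is the law of a negative pair with self-pairs removed. For any matrix $G$ of pair weights we write $G[f]=\sum G_{ij}f_{ij}$. We write $G[f;E]$ for this sum restricted to an event $E$, and $G\{E\}=G[1;E]$. Let $u(S)=|S|/n$. Since $v_{j|i}\le v_{ij}\le v_{j|i}+v_{i|j}$, we have $n\log_2k\le\vol\le2n\log_2k$, and hence
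\begin{equation}\label{eq:basic}
\pi_i\ge\frac1{2n},\qquad P\{S\times S\}\le2u(S).
\end{equation}

\paragraph{The loss.} A layout $Y$ has distances $r_{ij}=\|y_i-y_j\|$ and similarities $\Phi_{ij}=(1+ar_{ij}^{2b})^{-1}$. Rescaling $Y$ lets us take $a=1$. The fitted exponent $b$ is about $0.79$, $0.90$ and $1.33$ for \texttt{min-dist} equal to $0.001$, $0.1$ (the default) and $0.5$. The Cauchy kernel is $b=1$. The effective loss under negative sampling \citep{damrich,yang}, divided by $\vol$, is
\begin{equation}\label{eq:loss}
\Loss_b(Y)=P\bigl[\log(1+r^{2b})\bigr]+\gamma\,Q\bigl[\log(1+r^{-2b})\bigr],\qquad
\Opt_b(V)=\inf_{Y\in\R^{n\times2}}\Loss_b(Y),
\end{equation}
where $\gamma>0$ is set by the number of negative samples. The two logarithms are $-\log\Phi$ and $-\log(1-\Phi)$.

Throughout, $c$ and $C$ are positive constants that depend only on $b$ and $\gamma$. In the sharpness and hardness results they may also depend on $k$. The symbol $\asymp$ means equality up to such constants.

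\subsection{The Spectral Problem}

For a symmetric matrix $W$, let $L(W)=\diag(W\mathbf 1)-W$. For $Z\in\R^{n\times n}$ with rows $z_i$, put $t_{ij}=\|z_i-z_j\|^2$ and $\psi(t)=-\log(1-e^{-t})\ge e^{-t}$. Define
\[
A(Z)=P[t]=\frac{2}{\vol}\tr\bigl(Z^\top L(V)Z\bigr),\qquad R(Z)=Q[\psi(t)].
\]
Then $A+\gamma R$ is the UMAP loss for the Gaussian kernel $e^{-t}$. It is a Laplacian quadratic form plus a repulsive regularizer, which is the notion of spectral clustering in \citep{yang}. To treat all kernels at once we let the strength of the regularizer tune itself.

\begin{definition}[Spectral value]
$\Spec(V)=\inf_{Z\in\R^{n\times n}}\bigl(A(Z)+R(Z)^2\bigr)$.
\end{definition}

As functions of the Gram matrix $ZZ^\top$, the term $A$ is linear and $R$ is convex and nonnegative. So this is a convex problem, and a minimizer $Z$ also minimizes the Gaussian loss with repulsion strength $2R(Z)$. Its optimality conditions are
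\[
L(P)\succeq L(W),\qquad L(P)Z=L(W)Z,\qquad\text{where } W_{ij}=R(Z)\,\frac{Q_{ij}+Q_{ji}}{e^{t_{ij}}-1}\quad(i\neq j).
\]
That is, the columns of $Z$ are bottom generalized eigenvectors of the graph Laplacian.

A unit simplex shows that $\Spec(V)\le2$. In the other direction, every $i$ has a neighbor $j$ with $P_{ij}\ge Q_{ij}=\pi_i/n$. On that pair the attraction or the repulsion is at least $\log2$, whatever the kernel. Summing over $i$ gives
\begin{equation}\label{eq:floor}
\Opt_b(V)\ge c/n,\qquad\Spec(V)\ge c/n^2 .
\end{equation}

\paragraph{Recursive spectral bisection.} We also analyze the classical algorithm, with regularized degrees. For a set $S$ with $|S|\ge2$, let $m^S_i=1/n+\sum_{j\in S}P_{ij}$. Let $\lambda_S$ be the second smallest generalized eigenvalue of $(L(P|_{S\times S}),\diag(m^S))$. By Cheeger's inequality \citep{chung}, the best threshold cut of the corresponding eigenvector splits $S$ into nonempty sets $S',S''$ with
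\begin{equation}\label{eq:cheeger}
P\{S'\times S''\}\le\sqrt{2\lambda_S}\,\min\bigl(m^S(S'),m^S(S'')\bigr).
\end{equation}
Recursing down to singletons gives a binary tree. The algorithm returns the pruning $\mathcal C$ of this tree that minimizes
\begin{equation}\label{eq:delta}
\delta(\mathcal C)=P\{\sep\}+Q\{\tog\},
\end{equation}
where a pair is \emph{together} if it lies in one part of $\mathcal C$ and \emph{separated} otherwise. Since $\delta$ is a sum over parts, dynamic programming finds this pruning. The argument for \eqref{eq:floor} shows that $1/n\le\delta\le2$ for every partition.

\subsection{Gaussian Isoperimetry and Small-Set Expansion}

A \emph{base graph} $H$ is a symmetric probability distribution on pairs of elements of a finite set, with loops allowed. We write $\mu$ for its marginal and $\partial_H(B)=H\{B\times B^c\}$. For standard Gaussians $\xi,\xi'$ with correlation $1-\eps$, let $\Gamma_\eps(m)=\Pr(\xi>x\ge\xi')$, where $x$ is defined by $\Pr(\xi>x)=m$.

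\begin{theorem}[\citet{borell}]\label{thm:borell}
Let $\xi,\xi'$ be standard Gaussian vectors in $\R^d$ with correlation $1-\eps\in(0,1)$. Every measurable set $B$ satisfies $\Pr(\xi\in B,\ \xi'\notin B)\ge\Gamma_\eps(\Pr(\xi\in B))$.
\end{theorem}

The \emph{Small-Set Expansion Hypothesis} (SSEH) \citep{rs} states that for every $\eta>0$ there is an $m>0$ for which the following is NP-hard: decide whether some set of mass $m$ in a given graph has $\partial(B)\le\eta m$, or every such set has $\partial(B)\ge(1-\eta)m$. We use it through the next result, in which we have doubled the original parameter $\eps$.

\begin{theorem}[\citet{rst}, Theorem 3.5]\label{thm:rst}
Assume SSEH. For all small $\eps>0$, all $q\in\mathbb N$ and all $\zeta>0$, it is NP-hard to distinguish the following cases for a base graph $H$.
\begin{itemize}
\item \textup{Yes:} the vertices split into $q$ sets $B$ of mass $1/q$, each with $\partial_H(B)\le3\eps\mu(B)$.
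\item \textup{No:} every set $B$ has $\partial_H(B)\ge\Gamma_\eps(\mu(B))-\zeta$.
\end{itemize}
\end{theorem}

\section{Main Result}\label{sec:main}

Let $\ell(s)=\log(e+1/s)$, and define
\[
\omega_b(s)=\begin{cases}\sqrt s&b=1,\\ \sqrt s\,\ell(s)&b\ne1,\end{cases}
\qquad\qquad
\omega_b^-(s)=\begin{cases}\omega_b(s)&b\le1,\\ \sqrt s\,\ell(s)^{-3/2}&b>1.\end{cases}
\]

\begin{theorem}[UMAP Is Spectral Clustering up to a Square Root]\label{thm:main}
Fix $0<b\le2$ and $\gamma>0$. The following hold for every fuzzy $k$-NN graph $V$.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Exact lift)} If $b\le1$, then for every layout $Y$, in any dimension, there is a $Z$ with $e^{-t_{ij}}=\Phi_{ij}$ for all $i,j$. In particular
\[
\Loss_b(Y)=\frac2{\vol}\tr\bigl(Z^\top L(V)Z\bigr)+\gamma R(Z).
\]
\item[\textup{(b)}] \textbf{(Cheeger inequality)} $\;c\,\Spec(V)\le\Opt_b(V)\le C\,\omega_b(\Spec(V))$.
\item[\textup{(c)}] \textbf{(Algorithms)} Let $s=\Opt_b(V)$. Solving and rounding the spectral problem gives, in expected polynomial time, a planar layout of expected loss at most $C\omega_b(s)$. Drawing each cluster of recursive spectral bisection as a randomly placed Gaussian blob gives expected loss at most $C\sqrt s\,\ell(s)^{3/2}$.
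\end{enumerate}
Conversely, fix any $k\ge4$ and let $s>0$ be sufficiently small.
\begin{enumerate}
\item[\textup{(d)}] \textbf{(Sharpness)} There are Euclidean data sets whose fuzzy $k$-NN graphs $V_1,V_2$ satisfy
\[
\Spec(V_1)\ge cs,\quad\Opt_b(V_1)\le s,\qquad\qquad\Spec(V_2)\le s,\quad\Opt_b(V_2)\ge c\,\omega_b^-(s).
\]
\item[\textup{(e)}] \textbf{(Optimality)} Under SSEH, it is NP-hard to distinguish Euclidean data sets with $\Opt_b(V)\le s$ from those with $\Opt_b(V)\ge c\,\omega_b^-(s)$.
\end{enumerate}
\end{theorem}

Only part (e) is conditional.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Steps 1--4 prove (a)--(c), and Steps 5 and 6 prove (d) and (e). Both halves use a bound on how crowded a good layout can be, proved in Appendix~\ref{app:crowding}. For $\rho\ge2$ put
\[
\kappa_b(\rho)=\rho^{2b}\quad(b<1),\qquad\kappa_1(\rho)=\rho^2/\log\rho,\qquad\kappa_b(\rho)=\rho^2\quad(b>1).
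\]

\begin{lemma}[Crowding]\label{lem:crowding}
Let $Y$ be a planar layout with loss $L$. Let $F(\rho)$ be the fraction of all $n^2$ ordered pairs with $r_{ij}\le\rho$. Then $F(\rho)\le CL\kappa_b(\rho)$ for $\rho\ge2$. If $b>1$, then also $Q\{r\le\rho\}\le CL\rho^2$ for $\rho\ge1$.
\end{lemma}

\paragraph{Step 1: Every layout lifts to a spectral embedding.}

Call a matrix \emph{Euclidean} if it consists of the squared distances between $n$ points of $\R^n$. Such matrices form a closed convex cone. If $t$ is Euclidean, so is the entrywise transform $1-e^{-\lambda t}$ for $\lambda>0$, because the Gaussian kernel is positive definite. Following \citet{schoenberg}, we use the formulas
\[
t^b=\frac b{\Gamma(1-b)}\int_0^\infty(1-e^{-\lambda t})\frac{d\lambda}{\lambda^{1+b}}\quad(0<b<1),\qquad
\log(1+t)=\int_0^\infty(1-e^{-\lambda t})\,e^{-\lambda}\frac{d\lambda}\lambda .
\]
They show that $t^b$ and $\log(1+t)$ are Euclidean too. For $b\le1$ we may therefore choose $Z$ with $t=\log(1+r^{2b})$. Then $e^{-t}=\Phi$, which proves (a).

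For the left inequality in (b), let $Y$ be a planar layout with loss $L$. Since $\Spec(V)\le2$, we may assume $L\le1$. If $b\le1$, part (a) gives $A+R^2\le L+L^2/\gamma^2\le CL$.

If $1<b\le2$, we lift at a coarser scale and take $t=2\log(1+\sqrt L\,r^2)$. H\"older's inequality and $b\le2$ give
\[
P[r^2;r\le1]\le P[r^{2b};r\le1]^{1/b}\le(2L)^{1/b}\le2\sqrt L .
\]
For $r>1$ we have $t\le2\log(1+r^{2b})$. Hence $A\le6L$.

For the repulsion, $\psi(t)=g(\sqrt L\,r^2)$, where $g(x)=\log(1+1/(x^2+2x))$ is decreasing and $xg(x)\le\min(\sqrt x,1/x)$. Pairs with $r\le1$ have $\psi(t)\le\log(1/\sqrt L)+\log(1+r^{-2b})$, so they contribute at most $CL\,\ell(L)\le C\sqrt L$. Put $x_j=4^j\sqrt L$ for $j\ge0$. By Lemma~\ref{lem:crowding}, pairs with $2^j<r\le2^{j+1}$ contribute at most
\[
CL4^jg(x_j)\le C\sqrt L\,\min(\sqrt{x_j},1/x_j).
\]
Summing over $j$ gives $R\le C\sqrt L$. So $\Spec(V)\le CL$ in this case as well.

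\paragraph{Step 2: Every partition can be drawn in the plane.}

Given a partition $\mathcal C$ with $\delta=\delta(\mathcal C)$, let $\eta=\min(\delta,1)$ and $q=\min(1,2b)$. Take independent standard Gaussians in $\R^2$, one for each part and one for each point, and set
\[
y_i=\eta^{-1/q}g_{\mathcal C(i)}+\eta^{1/q}g_i .
\]
We have $\log(1+x^{2b})\le(2b/q)\log(1+x^q)$, and $\E\|g\|^{\pm q}$ is finite in the plane. By Jensen's inequality,
\[
\E\log\bigl(1+\|\lambda g\|^{\pm2b}\bigr)\le C\log(1+C\lambda^{\pm q}).
\]
The difference $y_i-y_j$ is distributed as $\lambda g$, with $\lambda^q\asymp\eta$ if $i,j$ are together and $\lambda^q\asymp1/\eta$ if they are separated. So a pair that is together has expected attraction at most $C\eta$ and expected repulsion at most $C\ell(\eta)$. For a separated pair the two bounds are exchanged. Therefore
\begin{equation}\label{eq:draw}
\E\,\Loss_b(Y)\le C\,\delta\,\ell(\delta).
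\end{equation}

\paragraph{Step 3: Every spectral embedding can be rounded.}

Fix $Z$ and let $s=A(Z)+R(Z)^2$. We apply correlated sampling \citep{broder,kleinberg} to Gaussians centered at the embedded points. Let $f_i$ be the density of $N(\sqrt8\,z_i,I_n)$. Draw independent uniform points from the region under the graph of $\sum_if_i$. Label $i$ by the first point that lies under the graph of $f_i$, and group the indices by label. Each draw lies under $f_i$ with probability $1/n$, so $O(n\log n)$ draws suffice in expectation.

The overlap $w=\int\min(f_i,f_j)$ equals $\Pr(|g|>\sqrt{2t_{ij}})$ for a standard Gaussian $g$. Hence $1-2\sqrt{t_{ij}}\le w\le e^{-t_{ij}}$. The indices $i$ and $j$ get the same label exactly when the first point under $\max(f_i,f_j)$ lies under $\min(f_i,f_j)$, which has probability $w/(2-w)$. So they are together with probability at most $e^{-t_{ij}}$, and separated with probability at most $4\sqrt{t_{ij}}$. This gives
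\begin{equation}\label{eq:round}
\E\,\delta\le4\sqrt{A(Z)}+R(Z)\le5\sqrt s .
\end{equation}
The function $x\ell(x)$ is concave and increasing. By \eqref{eq:draw}, we obtain a layout of expected loss at most $C\sqrt s\,\ell(s)$.

For $b=1$ a linear projection removes the logarithm. We may assume that $s$ is small. Let $y_i=s^{-1/4}\Pi z_i$, where $\Pi\in\R^{2\times n}$ has independent $N(0,1/2)$ entries. For each pair, $r^2$ is distributed as $t\xi/\sqrt s$, with $\xi$ exponential of mean $1$. The expected attraction is thus at most $A/\sqrt s\le\sqrt s$. The expected repulsion of a pair is $h(t/\sqrt s)$, where $h(x)=\E\log(1+1/(x\xi))$ is decreasing. We have
\[
h(x)\le h(1)+\log(1/x)\le C\psi(x)\quad(x\le1),\qquad h(x)\le\frac{C\log x}x\quad(x\ge2),
\]
where the second bound follows by splitting the expectation at $\xi=1/x$. Let $t_0=\frac14\log(1/s)$, and divide the pairs into three classes.
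\begin{itemize}
\item Pairs with $t\le1$ contribute at most $CR\le C\sqrt s$.
\item Pairs with $1<t\le t_0$ have $Q$-mass at most $e^{t_0}R\le s^{1/4}$, and each costs at most $Ct_0\sqrt s$.
\item Pairs with $t>t_0$ each cost at most $h(t_0/\sqrt s)\le C\sqrt s$.
\end{itemize}
The total is at most $C\sqrt s$.

This completes (b). A matrix $Z$ with $s\le C\Spec(V)$ can be computed in polynomial time (Appendix~\ref{app:convex}). Since $\Spec(V)\le C\Opt_b(V)$, the first claim of (c) follows.

\paragraph{Step 4: Recursive bisection does almost as well.}

Fix $Z$ with $s=A+R^2\le2\Spec(V)$. We use $Z$ only to exhibit a good pruning of the bisection tree. For $|S|\ge2$, let $A_S$ and $R_S$ be the contributions to $A$ and $R$ from pairs inside $S$. Let $\bar t_S$ be the average of $t_{ij}$ over distinct $i,j\in S$. Then
\begin{equation}\label{eq:local}
R_S\ge\tfrac14u(S)^2e^{-\bar t_S},\qquad\lambda_S\le\frac{2A_S}{u(S)\,\bar t_S}.
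\end{equation}
The first bound follows from \eqref{eq:basic} and Jensen's inequality. For the second, use the coordinates of $Z$ as test functions and note that $\min_z\sum_{i\in S}m^S_i\|z_i-z\|^2\ge(|S|-1)\bar t_S/(2n)$.

Descend the tree, and stop at $S$ if $|S|=1$, or $u(S)\le\sqrt s$, or $\bar t_S\le1$. By \eqref{eq:local}, the non-singleton parts of the resulting partition satisfy $\sum u(S)^2\le\sqrt s+4eR\le C\sqrt s$. By \eqref{eq:basic}, $Q\{S\times S\}\le\pi(S)u(S)\le2u(S)^2+P\{S\times S^c\}$. Hence
\[
Q\{\tog\}\le C\sqrt s+P\{\sep\}.
\]

It remains to bound $P\{\sep\}$. Say that a node that we split has \emph{level} $j\ge0$ if $2^j\sqrt s<u(S)\le2^{j+1}\sqrt s$. At most one child of a node has the same level. The nodes of level $j$ therefore form descending chains, whose top sets $U$ are disjoint. Let $t_U>1$ be the least value of $\bar t_S$ along the chain with top $U$.

At each node of this chain choose a child that is not in the chain. These children are disjoint subsets of $U$. Moreover $m^S\le m^U$ on $S$, and $m^U(U)\le3u(U)$ by \eqref{eq:basic}. So \eqref{eq:cheeger} and \eqref{eq:local} bound the weight separated along the chain by
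\[
C\sqrt{\frac{A_U}{u(U)\,t_U}}\;u(U)=C\sqrt{A_U\cdot\frac{u(U)}{t_U}} .
\]

If $t_U<(j+1)/2$, then \eqref{eq:local} gives $R_U\ge c\,u(U)\sqrt s\,(2/\sqrt e)^j$. Since $R\le\sqrt s$, such sets $U$ have total mass at most $C(\sqrt e/2)^j\le C/(j+1)$. It follows that $\sum_Uu(U)/t_U\le C/(j+1)$, the sum being over all chains of level $j$. By Cauchy--Schwarz, level $j$ separates weight at most $C\sqrt{s/(j+1)}$.

There are at most $C\ell(s)$ levels, so $\delta\le C\sqrt{s\,\ell(s)}$. The pruning chosen by the algorithm is at least as good. Together with \eqref{eq:draw} and (b), this proves the second claim of (c).

\paragraph{Step 5: Gaussian isoperimetry rules out good layouts.}

From now on $\eps$ is small and $\Lambda=\log(1/\eps)$. Appendix~\ref{app:gauss} gives an absolute constant $c_0>0$ with
\begin{equation}\label{eq:profile}
\Gamma_\eps(m)\ge2c_0\,m\sqrt{\eps\log(1/m)}\qquad(\eps\le m\le1/2).
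\end{equation}
Call a base graph $H$ \emph{$\eps$-rough} if $\partial_H(B)\ge c_0\,\mu(B)\sqrt{\eps\log(1/\mu(B))}$ whenever $\eps\le\mu(B)\le1/2$. Say that a planar layout of a base graph $G$ has \emph{cost at most $L$} if
\begin{equation}\label{eq:cost}
G[\log(1+r^{2b})]\le L\qquad\text{and}\qquad(\mu\otimes\mu)\{r\le2\rho\}\le L\kappa_b(\rho)\ \text{ for all }\rho\ge2 .
\end{equation}

For $b\le1$, put $H^*=H$ and $s_\eps=\eps\Lambda$. For $b>1$ short edges are too cheap, and we add edges at all scales. Let $(X_m)$ be the stationary lazy walk with $(X_0,X_1)\sim\frac12(H+\diag\mu)$, and let $H_m$ be the law of $(X_0,X_m)$. Fix a power of two $T\asymp(\eps\Lambda)^{-1/2}$. Let $H^*$ be the base graph proportional to $\sum_mH_m/m$, summed over $m=1,2,4,\dots,T$, and put $s_\eps=\eps\Lambda^2$.

The inequality $1-\lambda^m\le m(1-\lambda)$, applied to the eigenvalues of the walk, gives $H_m[t]\le mH[t]$ for Euclidean $t$. So for every $b$,
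\begin{equation}\label{eq:star}
H^*[t]\le C\,\frac{s_\eps}{\eps\Lambda}\,H[t]\qquad\text{for every Euclidean matrix }t.
\end{equation}

\begin{lemma}\label{lem:rough}
If $H$ is $\eps$-rough and $H^*$ has a layout of cost at most $L$, then $L\ge c\,\omega_b^-(s_\eps)$.
\end{lemma}

\begin{proof}
Suppose that a partition has parts of mass at most $\theta\in[\eps,1/6]$. Merge the parts greedily into groups with masses in $[\theta,3\theta]$. Roughness then gives
\begin{equation}\label{eq:merge}
H\{\sep\}\ge c_0\sqrt{\eps\log(1/(3\theta))}.
\end{equation}
We partition the layout by a randomly shifted square grid of side $\rho\ge2$. By \eqref{eq:cost}, every cell has mass at most $\sqrt{L\kappa_b(\rho)}$. A pair at distance $r$ is separated with probability at most $\min(1,2r/\rho)$.

\smallskip\noindent\textit{Case $b<1$.} We must show that $L\ge c\sqrt\eps\Lambda^{3/2}$, so we may assume $L\le\sqrt\eps\Lambda^{3/2}$. Let $\nu=(1-b)/8$, and consider all $\rho$ with
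\[
\eps^{-1/2+2\nu}\le\rho^{2b}\le\eps^{-1/2+\nu}.
\]
The cells have mass at most $\eps^{\nu/3}$, so \eqref{eq:merge} gives $H[\min(1,2r/\rho)]\ge c\sqrt{\eps\Lambda}$.

Edges with $r\le1$ contribute $o(\sqrt\eps)$ to this sum. If $2b\le1$, they contribute at most $4L/\rho$, and $\rho\ge\eps^{-1/4}$. If $2b>1$, H\"older's inequality bounds their contribution by $2(2L/\rho^{2b})^{1/(2b)}\le2(2\Lambda^{3/2}\eps^{1-2\nu})^{1/(2b)}$, and $1-2\nu>b$. Hence
\[
H[\min(1,2r/\rho);\,r>1]\ge c\sqrt{\eps\Lambda}.
\]
Integrate against $d\rho/\rho$ over the range of $\rho$, which has logarithmic length $\nu\Lambda/(2b)$. For $r>1$,
\[
\int_1^\infty\min(1,2r/\rho)\,\frac{d\rho}\rho=1+\log(2r)\le C\log(1+r^{2b}).
\]
We conclude that $L\ge c\sqrt\eps\Lambda^{3/2}$.

\smallskip\noindent\textit{Case $b=1$.} Suppose that \eqref{eq:cost} holds with $L=\eta\sqrt{\eps\Lambda}$, for a constant $\eta\le1/144$. Take $\rho=(\Lambda/\eps)^{1/4}$. Then $L\kappa_1(\rho)\le4\eta\le1/36$, so \eqref{eq:merge} gives $H[\min(1,2r/\rho)]\ge c\sqrt\eps$.

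Edges with $r\le1$ contribute at most $2\sqrt{2L}/\rho=2\sqrt{2\eta\eps}$. For $r>1$ we have $\min(1,2r/\rho)\le C\log(1+r^2)/\log\rho$, as one sees by comparing $r$ with $\sqrt\rho$. So these edges contribute at most $CL/\Lambda=o(\sqrt\eps)$. For small $\eta$ this is a contradiction.

\smallskip\noindent\textit{Case $b>1$.} Suppose that \eqref{eq:cost} holds for $H^*$ with $L=\eta\sqrt{\eps/\Lambda}$, for a constant $\eta\le1$. Then $\sum_mH_m\{r>1\}/m\le3L$. Let $(X'_m)$ be the walk that stays put whenever $X$ would take a step of length greater than $1$. It is lazy and reversible with respect to $\mu$. It can be coupled to agree with $X$ for $m$ steps, except with probability $3mL$.

Call a dyadic subinterval of $[0,T]$ \emph{bad} if the positions of $X'$ at its two ends are more than distance $1$ apart. The expected number of bad intervals is at most
\[
\sum_m\frac Tm\bigl(H_m\{r>1\}+3mL\bigr)\le CTL\Lambda\le C .
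\]
No unit interval is bad. Starting from $[0,T]$ and halving bad intervals, we cut $[0,T]$ into pieces that are not bad, and each halving adds one piece. So the expected distance between the positions of $X'_0$ and $X'_T$ is at most $C$.

Take $\rho=(36L)^{-1/2}$, so that cells have mass at most $1/6$. For some shift of the grid, a union $B$ of cells satisfies
\[
\tfrac16\le\mu(B)\le\tfrac13,\qquad\beta:=\Pr(X'_0\in B,\ X'_T\notin B)\le C/\rho\le C\sqrt L .
\]
We now smooth $B$ to obtain a set with a small one-step boundary. Let $g(\alpha)=\Pr(X'_T\in B\mid X'_0=\alpha)$ and $\Delta=|g(X'_0)-g(X'_1)|$. Then
\[
\E_\mu|g-\mathbf 1_B|=2\beta,\qquad\E\Delta^2\le2\beta/T .
\]
The second bound follows by expanding $\mathbf 1_B$ in eigenfunctions of $X'$ and using $T(1-\lambda)\lambda^{2T}\le1-\lambda^T$ on $[0,1]$.

Let $B_x=\{g>x\}$, with $x$ uniform in $[1/3,2/3]$. Each $B_x$ differs from $B$ in mass at most $6\beta$, so $\mu(B_x)\in[1/7,1/2]$. A step of $X'$ crosses the boundary of $B_x$ with probability at most $3\Delta$. It can do so only if $\Delta>1/6$ or $g(X'_0)\in[1/6,5/6]$, an event of probability at most $C\beta$. By Cauchy--Schwarz, for some $x$ the crossing probability is at most $C\beta/\sqrt T$. Restoring the long steps, we get
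\[
\partial_H(B_x)\le C\sqrt{L/T}+3L\le C\sqrt{\eta\eps}.
\]
For small $\eta$ this contradicts roughness.
\end{proof}

\paragraph{Step 6: The extremal graphs come from data.}

The next lemma is proved in Appendix~\ref{app:realize}.

\begin{lemma}[Realization]\label{lem:realize}
Fix $k\ge4$. Given a base graph $G$ and $\tau\in(0,1)$, one can construct $n$ points with integer coordinates and a map $i\mapsto\alpha(i)$ onto the vertices of $G$, in time polynomial in $1/\tau$ and the size of $G$. The fuzzy $k$-NN graph $V$ of the points is regular and has the following properties.
\begin{enumerate}
\item[\textup{(i)}] There is a base graph $G'\ge G/(1+\tau)$ whose marginal is the law of $\alpha(i)$ for uniform $i$, such that $P[f_{\alpha(i)\alpha(j)}]\le G'[f]$ for every $f\ge0$ that vanishes on the diagonal.
\item[\textup{(ii)}] Every planar layout $Y$ of $V$ yields a layout of $G$ of cost at most $C\Loss_b(Y)$.
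\item[\textup{(iii)}] Every $Z$ yields vectors $\bar z_\alpha$ with $\frac1n\sum_i\|z_i-\bar z_{\alpha(i)}\|^2+G[\|\bar z_\alpha-\bar z_\beta\|^2]\le CA(Z)$.
\end{enumerate}
\end{lemma}

By (i), a partition of $G$ pulls back to a partition of $V$ with
\begin{equation}\label{eq:pull}
\delta\le G\{\sep\}+(\mu\otimes\mu)\{\tog\}+3\tau .
\end{equation}

\noindent\textit{The graph $V_1$.} Let $q=\lceil1/\eps\rceil$, and realize $G=(1-\eps)I_q/q+\eps\mathbf 1\mathbf 1^\top/q^2$ with $\tau=\eps$. By symmetry of the construction, the fibers of $\alpha$ have equal sizes. The partition into fibers has $\delta\le5\eps$, so $\Opt_b(V_1)\le C\eps\Lambda$ by \eqref{eq:draw}. For any $Z$, property (iii) bounds the average of $t_{ij}$ over distinct pairs by $CA/\eps$. Jensen's inequality gives $R\ge\frac12e^{-CA/\eps}$. So either $A\ge\eps\Lambda/(4C)$ or $R^2\ge\sqrt\eps/4$, and $\Spec(V_1)\ge c\eps\Lambda$.

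\smallskip\noindent\textit{The graph $V_2$.} Let $\xi,\xi'$ be standard Gaussian vectors in dimension $d=\lceil2\Lambda\rceil$ with correlation $1-\eps$. Then $\E\|\xi-\xi'\|^2=2\eps d$, while an independent pair has $\E e^{-t}=5^{-d/2}<\eps^{3/2}$. Round $\xi$ and $\xi'$ to a finite subset of $\R^d$, and let $H$ be the law of the rounded pair. If the subset is large and fine enough, its squared distances satisfy
\[
H[t]\le C\eps\Lambda,\qquad(\mu\otimes\mu)[e^{-t}]\le\eps^{3/2}.
\]
By Theorem~\ref{thm:borell} and \eqref{eq:profile}, $H$ is $\eps$-rough. Let $V_2$ realize $H^*$. Lemma~\ref{lem:rough} and property (ii) give $\Opt_b(V_2)\ge c\,\omega_b^-(s_\eps)$.

To bound the spectral value, take $z_i=(\alpha(i),\sqrt{\eps/2}\,e_i)$, where the $e_i$ are orthonormal. The series $\psi(t)=\sum_{m\ge1}e^{-mt}/m$ shows that $\psi(t+\eps)\le\psi(\eps)e^{-t}\le2\Lambda e^{-t}$. For sufficiently small $\tau$, property (i) and \eqref{eq:star} give $A\le Cs_\eps$ and $R\le\eps$. Hence $\Spec(V_2)\le Cs_\eps$.

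In each example, choose $\eps$ so that the upper bound lies between $s/2$ and $s$. This proves (d).

\smallskip\noindent\textit{Hardness.} Take $H$ from Theorem~\ref{thm:rst} with $q=\lceil1/\eps\rceil$ and $\zeta=\eps^2$. Let $V$ realize $H^*$ with $\tau=\eps$. For fixed $\eps$ this is a polynomial-time reduction.

In the Yes case $H\{\sep\}\le3\eps$. The indicator of separation is a Euclidean matrix, so \eqref{eq:star} and \eqref{eq:pull} give a partition with $\delta\le Cs_\eps/\Lambda$. By \eqref{eq:draw}, $\Opt_b(V)\le Cs_\eps$.

In the No case $H$ is $\eps$-rough, because the right side of \eqref{eq:profile} is at least $c\eps^{3/2}\gg\zeta$. Lemma~\ref{lem:rough} and property (ii) give $\Opt_b(V)\ge c\,\omega_b^-(s_\eps)$. Choosing $\eps$ as before proves (e). \hfill$\square$

\subsection{Synthesis: A Spectral Pipeline with a Guarantee}

The proof gives the following procedure for UMAP's own objective.
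\begin{enumerate}
\item \textbf{Embed} the fuzzy graph spectrally, in as many dimensions as it needs.
\item \textbf{Cluster} the embedding by correlated sampling.
\item \textbf{Draw} the clusters as small, well-separated blobs.
\end{enumerate}
For the Cauchy kernel, a random projection replaces the last two stages. The output has expected loss at most $C\omega_b(\Opt_b(V))$. For $b\le1$, any guarantee of the form $o(\omega_b(s))$ as the optimum $s$ tends to $0$ would solve the problem in part (e).

\section{Analysis and Discussion}\label{sec:discussion}

\subsection{Tightness of the Bounds}

\begin{table}[h]
\centering
\caption{Loss reachable in polynomial time when the optimal loss is $s$, up to constant factors.}
\vskip 0.1in
\begin{small}
\begin{tabular}{lcc}
\toprule
\textbf{Kernel} & \textbf{Spectral algorithm} & \textbf{Hard under SSEH}\\
\midrule
$0<b<1$ (includes the default) & $\sqrt s\,\log(1/s)$ & $\sqrt s\,\log(1/s)$\\[2pt]
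$b=1$ (Cauchy) & $\sqrt s$ & $\sqrt s$\\[2pt]
$1<b\le2$ & $\sqrt s\,\log(1/s)$ & $\sqrt s\,\log^{-3/2}(1/s)$\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

In the last row we determine the exponent but not the power of the logarithm. The range $b\le2$ in the Cheeger inequality is exact.

\begin{proposition}
If $b>2$, the ratio $\Spec(V)/\Opt_b(V)$ is unbounded over fuzzy $4$-NN graphs.
\end{proposition}

\begin{proof}
Take the $M\times M$ discrete torus with $M$ even, and fix a perfect matching in it. By the first paragraph of Appendix~\ref{app:realize}, it is a regular fuzzy $4$-NN graph with weights $1$ and $5/9$.

Order the $M$-cycle so that neighbors are at most two places apart. This maps the torus injectively into the lattice $h\mathbb Z^2$ with edges of length at most $2h$. The function $\log(1+\|y\|^{-2b})$ is integrable on $\R^2$, so the loss is at most $Ch^{2b}+C(Mh)^{-2}$. Taking $h=M^{-1/(b+1)}$ gives $\Opt_b\le CM^{-2b/(b+1)}$.

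Now consider a partition with $\delta\le1/8$. It has $\sum_Su(S)^2\le\delta+1/n\le2\delta$, so the parts with $u(S)\le4\delta$ cover at least half of the vertices. Each of these has at least $c\sqrt{|S|}\ge c|S|/(2M\sqrt\delta)$ boundary edges \citep{bollobas}. Hence $\delta\ge c/(M\sqrt\delta)$, that is, $\delta\ge cM^{-2/3}$. By \eqref{eq:round}, $\Spec\ge cM^{-4/3}$. Finally, $2b/(b+1)>4/3$ when $b>2$.
\end{proof}

Theorem~\ref{thm:main} concerns the loss \eqref{eq:loss}, and does not describe the path of stochastic gradient descent. It is informative when the optimal loss is small. Its lower bounds use high-dimensional, worst-case data. They leave room for better guarantees on structured data, and for approximation ratios that grow with $n$.

\subsection{Relationship to Prior Work}

The closest results on neighbor embeddings are the following.
\begin{itemize}
\item \citet{yang} gave the Gaussian identity and the first-order Cauchy approximation that prompted this paper. The corresponding identity for InfoNCE is due to \citet{tan}, following \citet{haochen}. Part (a) needs no approximation. Since it holds pair by pair, it also applies to UMAP's nominal cross-entropy.
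\item \citet{damrich} derived the effective loss. \citet{bohm} placed UMAP between Laplacian Eigenmaps and $t$-SNE on an attraction--repulsion spectrum.
\item Guarantees for $t$-SNE \citep{linderman,arora,cai} recover clusters that are assumed to be well separated. Recent work studies its failure modes \citep{bergam} and its continuum limit \citep{calder}. Worst-case approximation has been studied for multidimensional scaling \citep{demaine}.
\item On a regular graph, $1-\delta-1/n$ is modularity. Modularity was related to force-directed layout by \citet{noack}, and to a first-order approximation of UMAP by \citet{rubinov}.
\end{itemize}

Several tools in the proof are borrowed. Correlated sampling was used to round semidefinite programs by \citet{barak}, and \citet{rstetali} proved a square-root guarantee for small-set expansion. Step 4 follows the style of analysis of \citet{kannan}. Discretized high-dimensional noise graphs are standard gap instances \citep{feige}, and \citet{charikar} applied Theorem~\ref{thm:rst} to hierarchical clustering. The smoothing of $B$ in Lemma~\ref{lem:rough} is a variant of the bound of \citet{kwok} on the expansion of graph powers. Lemma~\ref{lem:realize} uses expander replacement \citep{papadimitriou} and the extrapolation argument of \citet{matousek}.

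\subsection{Implications for Practitioners}

\begin{enumerate}
\item \textbf{Certificates:} For $b\le1$, the convex minimum of $A+\gamma R$ is a lower bound on the loss of every UMAP layout, with no loss of constants. It can be used to bound the suboptimality of a given run.
\item \textbf{Initialization:} Any descent method started from a layout of part (c) keeps its guarantee.
\item \textbf{Kernel choice:} On $V_2$ the Gaussian loss in unrestricted dimension is $O(s)$, while the planar heavy-tailed loss is at least $c\,\omega_b^-(s)$. One objective cannot be treated as a small perturbation of the other.
\item \textbf{Output dimension:} For $b\le1$, any layout of loss $s$, in any dimension, can be converted into a planar layout of loss at most $C\omega_b(s)$.
\end{enumerate}

\section{Conclusion}

UMAP's loss is related to a spectral problem as conductance is related to the second Laplacian eigenvalue. The spectral problem is a relaxation, rounding it costs a square root, and some graphs force that cost. Under the Small-Set Expansion Hypothesis every efficient algorithm pays it as well. For the default kernel, the best guarantee in terms of the optimum $s$ is then $\Theta(\sqrt s\log(1/s))$, and spectral clustering attains it. It remains open whether UMAP's own optimizer attains this guarantee, and what the right logarithmic factor is for $1<b\le2$.

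\newpage
\appendix
\section{Proof Details}

\subsection{Proof of the Crowding Lemma}\label{app:crowding}

By \eqref{eq:basic} we have $F(\rho)\le1/n+2Q\{r\le\rho\}$, and by \eqref{eq:floor} we have $1/n\le CL$. Markov's inequality for the repulsion then gives $F(\rho)\le CL\rho^{2b}$ for $\rho\ge1$. This settles the case $b<1$.

Next we show that
\begin{equation}\label{eq:packing}
F(\rho)\le C(\rho/x)^2F(x)\qquad(0<x\le\rho).
\end{equation}
Tile the plane by squares of diameter $x$, and let $u_m$ be the fraction of points in square $m$. Then $F(x)\ge\sum_mu_m^2$. Each square is within distance $\rho$ of at most $C(\rho/x)^2$ squares, and $u_mu_{m'}\le(u_m^2+u_{m'}^2)/2$. This proves \eqref{eq:packing}. Taking $x=1$ gives $F(\rho)\le CL\rho^2$, which settles $b>1$. For $b=1$, it gives
\[
\frac L\gamma\ge\int_0^\infty Q\{r\le x\}\frac{2\,dx}{x(1+x^2)}\ge\frac12\int_1^\rho\Bigl(F(x)-\frac1n\Bigr)\frac{dx}{x^3}\ge c\,F(\rho)\frac{\log\rho}{\rho^2}-\frac1n ,
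\]
and the claimed bound follows.

For the last assertion, let $F_i(\rho)$ be the fraction of points within distance $\rho$ of $y_i$. If $r_{ij}\le1$, then $F_i(\rho)\le F_j(\rho+1)$. Therefore
\begin{align*}
Q\{r\le\rho\}\le\sum_{i,j}P_{ij}F_i(\rho)
&\le P\{r>1\}+\sum_{i,j}\frac{v_{j|i}F_i(\rho)+v_{i|j}F_j(\rho+1)}{n\log_2k}\\
&\le CL+2F(\rho+1)\le CL\rho^2 .\tag*{$\square$}
\end{align*}

\subsection{Proof of the Realization Lemma}\label{app:realize}

\paragraph{From a regular graph to data.} Take any simple $k$-regular graph with a distinguished perfect matching. Use one coordinate for each edge. Let $x_i$ equal $2$ on the matching edge at $i$, equal $1$ on the other edges at $i$, and equal $0$ elsewhere. Then $\|x_i-x_j\|^2$ is $2k-2$ for matched pairs, $2k+4$ for other adjacent pairs, and $2k+6$ for all remaining pairs.

So the $k$ nearest neighbors of $x_i$ are its neighbors in the graph, and its partner is the nearest. Calibration gives the partner weight $1$, and each other neighbor weight $w=(\log_2k-1)/(k-1)\in(0,1)$. After symmetrization, matching edges have weight $1$ and the other edges have weight $2w-w^2$.

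\paragraph{The regular graph.} By \citet[Theorem 1.3]{alon}, for every sufficiently large even size one can construct, in polynomial time, a $(k-1)$-regular graph whose nontrivial eigenvalues are at most $2\sqrt{k-2}+0.1<k-1$. These graphs have edge expansion at least $c$. Let $n_0\ge2k$ be an even number above the size threshold.

Let $G$ have $N$ vertices, and put
\[
M=\lceil(N^2+n_0N)/\tau\rceil,\qquad n_{\alpha\beta}=2\lceil MG_{\alpha\beta}\rceil+n_0\mathbf 1_{\alpha=\beta},\qquad n=\sum_{\alpha,\beta}n_{\alpha\beta}\le2M(1+\tau).
\]
Replace each vertex $\alpha$ by a \emph{cloud}, which is such an expander on $\sum_\beta n_{\alpha\beta}$ vertices. Let $\alpha(i)$ be the cloud containing $i$. For $\alpha\ne\beta$, match $n_{\alpha\beta}$ vertices of cloud $\alpha$ to as many vertices of cloud $\beta$. Match the remaining $n_{\alpha\alpha}$ vertices of cloud $\alpha$ among themselves, avoiding expander edges. This is possible by Dirac's theorem, since the graph of allowed pairs has minimum degree at least $n_{\alpha\alpha}-k\ge n_{\alpha\alpha}/2$.

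The result is a simple $k$-regular graph with a perfect matching, and so it defines a data set. The law $P$ is a mixture, with weights depending only on $k$, of a uniform matching edge and a uniform cloud edge. The image of a uniform matching edge under $\alpha$ is $G'=(n_{\alpha\beta}/n)\ge G/(1+\tau)$. This proves (i).

\paragraph{Clouds are concentrated.} Let $g\ge0$ vanish on at least half of a cloud, and let $q\ge1$. Edge expansion applied to the level sets of $g^q$, followed by H\"older's inequality, gives
\[
\sum_ig_i^q\le C\sum_{i\sim j}|g_i^q-g_j^q|\le C\Bigl(\sum_{i\sim j}|g_i-g_j|^q\Bigr)^{1/q}\Bigl(\sum_ig_i^q\Bigr)^{1-1/q}.
\]
Hence $\sum_ig_i^q\le C\sum_{i\sim j}|g_i-g_j|^q$. Now let $\chi$ be increasing and subadditive with $\chi(0)=0$, and let $f$ have median zero on the cloud. Applying the last inequality to $\chi(f_+)$ and $\chi(f_-)$ gives
\begin{equation}\label{eq:poincare}
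\sum_i\chi(|f_i|)^q\le C\sum_{i\sim j}\chi(|f_i-f_j|)^q .
\end{equation}

For (iii), let $\bar z_\alpha$ be the coordinatewise median of $Z$ on cloud $\alpha$. Apply \eqref{eq:poincare} with $\chi(x)=x$ and $q=2$, and sum over coordinates and clouds. This bounds the first term of (iii). The triangle inequality along the matching edges, together with $G\le2G'$, bounds the second.

For (ii), let $L=\Loss_b(Y)$, $\phi(x)=\log(1+x^{2b})$, $q=\max(1,2b)$ and $\chi=\phi^{1/q}$. The ratio $\chi(x)/x$ is decreasing, so $\chi$ is subadditive, and $\phi(x+x')\le C(\phi(x)+\phi(x'))$. Let $\bar y_\alpha$ be the coordinatewise median of $Y$ on cloud $\alpha$, and let $\bar r$ denote distances between medians. By \eqref{eq:poincare},
\[
\frac1n\sum_i\phi(\|y_i-\bar y_{\alpha(i)}\|)\le CL .
\]
As before, the matching edges give $G[\phi(\bar r)]\le CL$. Also, all but a fraction $CL$ of the points lie within distance $1$ of their median. Since $G\le2G'$, Lemma~\ref{lem:crowding} gives, for $\rho\ge2$,
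\[
(\mu\otimes\mu)\{\bar r\le2\rho\}\le4F(2\rho+2)+CL\le CL\kappa_b(\rho).
\]
These are the two conditions in \eqref{eq:cost}. \hfill$\square$

\subsection{The Gaussian Profile}\label{app:gauss}

We prove \eqref{eq:profile}. Let $\Pr(\xi>x)=m\in[\eps,1/2]$, so that $0\le x\le\sqrt{2\Lambda}$. Write $\xi'=(1-\eps)\xi+\sqrt{2\eps-\eps^2}\,g$, with $g$ an independent standard Gaussian. If $x<\xi<x+\sqrt\eps$ and $g\le-1$, then $\xi'<x$. Since $x\sqrt\eps\le1$, this event has probability at least $c\sqrt\eps\,e^{-x^2/2}$. The tail estimate $m\asymp e^{-x^2/2}/(1+x)$ gives $m\sqrt{\log(1/m)}\le Ce^{-x^2/2}$, and \eqref{eq:profile} follows. All constants here are absolute.

\subsection{Solving the Spectral Problem}\label{app:convex}

Given a Euclidean matrix $t$, put $t'_{ij}=n^{-2}+n^4(1-e^{-t_{ij}/n^4})$ for $i\ne j$. This matrix is Euclidean, and
\[
\min(t_{ij},n)\le t'_{ij}\le t_{ij}+n^{-2}.
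\]
Passing from $t$ to $t'$ increases $A$ by at most $n^{-2}$ and $R$ by at most $\psi(n)\le1/n$. By \eqref{eq:floor}, restricting to $n^{-2}\le t_{ij}\le2n^4$ therefore changes $\Spec(V)$ by at most a constant factor.

The restricted feasible set is convex and polynomially bounded. It contains a ball of inverse-polynomial radius around the unit simplex, and an eigenvalue computation gives a separation oracle for it. On this set the objective is convex, with a Lipschitz constant polynomial in $n$. The ellipsoid method thus reaches additive error $n^{-2}$ in polynomial time. By \eqref{eq:floor} again, the resulting $Z$ satisfies $A(Z)+R(Z)^2\le C\Spec(V)$.

\end{document}
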